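# Minimax Galerkin recovery of drift potentials on arbitrary observation schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a time-dependent drift potential on $\mathbb R^d$ from $N$ independent Langevin trajectories recorded at an arbitrary finite set of times. Nakano's finite-sample bound for the Galerkin estimator of this potential deteriorates with the size and conditioning of the basis. We assemble the Galerkin system differently, still from the empirical marginals alone, and prove an energy-norm bound with no conditioning constant, no factor depending on the number of basis functions, and no logarithm. Its estimation term is an explicit functional of the observation schedule. A matching lower bound holds even for estimators that know the particle labels. This determines the order of the minimax risk for every schedule, sample size and dimension, and for all Hölder exponents in time and space. We evaluate the rate for regular and burst sampling.

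## 1 Introduction

This paper asks how accurately the potential $U$ in

$$dX_t=\nabla U(t,X_t)\,dt+\sigma\,dW_t,\qquad t\in[0,1],\tag{1}$$

can be recovered from $N$ independent trajectories in $\mathbb R^d$ observed at times $0=t_0<\dots<t_K=1$. Here $\sigma>0$ is known and $W$ is a standard Brownian motion. The times may be dense, sparse or clustered, as in telemetry records.

Nakano [8] expands $U$ in $J$ basis functions and solves a linear system $B\alpha=-A$, estimating its entries by time quadrature of empirical moments. The population criterion is the entropic action-matching loss of [9]. The main result [8, Theorem 11 and Corollary 13] bounds the estimation error by terms of order $\sqrt{\log(JN)/N}$ and $(\Delta t)^p$, where $\Delta t$ is the largest gap and $p$ the quadrature order. Both terms are multiplied by $1/\sigma_{\min}(B)$ and by other quantities that grow with $J$. A rate for growing bases is derived when the quadrature error vanishes. It equals $(N/\log N)^{-3/14}$ for a stationary periodic potential in $H^4$ with $d=1$.

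Optimal rates are known in neighboring problems. These include stationary scalar diffusions at a fixed sampling interval [6], and time-dependent drifts observed through continuous labelled paths [4]. Yi, Balakrishnan and Mena [15] treat velocity fields of deterministic flows, observed on a regular grid through independent snapshots or trajectories. For weak-form estimators of diffusions from unlabelled data, the bounds in [10, 14] concern finite-dimensional models.

Our contribution is a sharp version of the bound in [8]. For drifts with smoothness $r$ in time and $s$ in space, we define a quantity $\mathcal R$ from $N$ and the whole schedule. Theorem 3 gives a Galerkin estimator with estimation error $O(\mathcal R^{1/2})$, however large or ill-conditioned the basis is. Theorem 7 shows that $\mathcal R$ is the order of the minimax squared error, with constants independent of the schedule. For $K$ equal gaps,

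$$\mathcal R\asymp N^{-\frac{2}{2+1/r+d/s}}+(NK)^{-\frac{2}{2+1/r+(d+2)/s}}+K^{-2r}.$$

The principle behind both bounds is that a gap of length $\delta$ carries information of order $\min(\delta,h^2)$ about spatial features of size $h$. In the stationary example above, the exponent $3/14$ improves to $1/3$ on any schedule, and to $3/7$ on dense schedules.

Several ingredients have precedents. Estimating equations built from eigenfunctions go back to [7]; we use localized eigenfunctions of the known Laplacian. Flux and density are estimated separately in [4]. Rates defined by a design-dependent balance equation appear in regression [5, 11]. Transitions between sparse and dense sampling are studied in [1, 3], and the lower bound uses the classical hypercube method [13].

Section 2 constructs the estimator, Section 3 proves the upper and lower bounds, Section 4 evaluates the rate, and Section 5 discusses its scope.

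## 2 Methods

### 2.1 Observation model and hypotheses

Write $b=\nabla U$, let $\rho_t$ be the density of $X_t$, and put

$$\hat\mu_k=\frac1N\sum_{i=1}^N\delta_{X^{(i)}_{t_k}},\qquad \|u\|_\rho^2=\int_0^1\!\!\int_{\mathbb R^d}|u|^2\rho_t\,dx\,dt .$$

Thus $\|\nabla v\|_\rho$ is the energy seminorm of [8]. We write $\langle f,\mu\rangle=\int f\,d\mu$.

Fix $r,s>0$, and set

$$m=\lceil r\rceil-1,\qquad \gamma=r-m\in(0,1],\qquad \beta=\frac{s+d}{2s+d}\in(\tfrac12,1).$$

The space $C^a$ consists of functions with bounded derivatives up to order $\lceil a\rceil-1$, the highest being Hölder of exponent $a-\lceil a\rceil+1$. On a product set, let

$$\|u\|_{r,s}=\sup_x\|u(\cdot,x)\|_{C^r}+\sup_t\|u(t,\cdot)\|_{C^s}.$$

Put $I(t,\tau)=[t-\tau,t+\tau]\cap[0,1]$. For $z\in\mathbb Z^d$, let $Q_z=z+[-2,2]^d$, and let $Q_z^*$ be the convex hull of $Q_0\cup Q_z$.

The upper bound uses a given constant $M\ge1$, given continuous functions $\bar b\ge1$ and $\underline\rho>0$, and given measurable functions $p_z:[0,1]\to(0,1]$. We assume the following for all $t\in[0,1]$.

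- **(H1)** $|b(t,x)|\le\bar b(x)$ and $\rho_t(x)\ge\underline\rho_t(x)$ for all $x$.
- **(H2)** On each $I(t,1/M)\times Q_z$, we have $\|\rho\|_{r,s}+\|\rho b\|_{r,s}+\sup\rho|b|^2\le Mp_z(t)$.
- **(H3)** $\sum_z\kappa_z(t)p_z(t)^\beta\le M$, where $\kappa_z(t)=(1+|z|)\sup_{Q_z^*}\bar b/\sqrt{\underline\rho_t}$.

Proposition 5 derives these conditions from smoothness of the drift. Unbounded drifts are also allowed, as in §3.5. On $Q_z$ we have $\bar b\sqrt{\rho_t}\le\bar b\rho_t/\sqrt{\underline\rho_t}\le M\kappa_zp_z$, so

$$\sup_t\int\bar b^{\,2}\rho_t\,dx\le C.\tag{2}$$

Throughout, $c$ and $C$ depend only on $d,r,s,\sigma,M$, with $L$ replacing $M$ for the class of §3.3.

The basis $\Psi=\{\psi_j\}_{j=1}^J$ is subject to one condition.

- **(P)** The spatial gradients $\nabla\psi_j$ are continuous and linearly independent, and $\|\nabla\psi_j/\bar b\|_\infty<\infty$.

The population system of [8] can be written as

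$$A_j=\int_0^1L_t(\psi_j(t,\cdot))\,dt,\qquad B_{jl}=\int_0^1\!\!\int\nabla\psi_j\cdot\nabla\psi_l\,\rho_t\,dx\,dt,\tag{3}$$

where $L_t(v)=\int\rho_t\,b\cdot\nabla v\,dx$.

### 2.2 The resolution of a schedule

Let $G_k=[t_{k-1},t_k]$ be the $k$-th *gap* and $\delta_k$ its length. A *window* is an interval that is a union of gaps. For $h>0$, put

$$w_k=\min(\delta_k,h^2),\qquad \omega_h=w_k/\delta_k\ \text{ inside }G_k,\qquad \mathcal I_h(I)=\min_q\int_Iq^2\omega_h\,dt,$$

where $q$ ranges over monic polynomials of degree $m$. When $r\le1$ and $I$ is a window, $\mathcal I_h(I)$ is simply the sum of its weights $w_k$. Define

$$\Phi(t,\tau)=N\tau^{2\gamma}h^d\,\mathcal I_h(I(t,\tau)),\qquad h=\tau^{r/s},$$

and

$$\tau_N(t)=\max\{\tau\in(0,1]:\Phi(t,\tau)\le1\},\qquad \mathcal R=\int_0^1\tau_N(t)^{2r}\,dt+\sum_{k=1}^K\delta_k^{2r+1}.\tag{4}$$

The quantity $\mathcal I_h(I)$ is positive, continuous, and nondecreasing in $h$ and $I$. Hence $\Phi(t,\cdot)$ increases strictly and continuously from zero, and $\Phi(t,\tau_N(t))=1$ whenever $\tau_N(t)<1$. Since $I(t,\tau)\subset I(t',\tau+|t-t'|)$, the function $\tau_N$ is $1$-Lipschitz.

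### 2.3 Local moment equations

Fix a nonnegative $\chi\in C_c^\infty((-1,1)^d)$ whose integer translates $\chi_z$ sum to one. Fix $\tilde\chi\in C_c^\infty((-2,2)^d)$ equal to one on $[-1,1]^d$, with translates $\tilde\chi_z$. For $n\in\mathbb Z^d$, put

$$\phi_n(x)=2^{-d}\Bigl(\cos\frac{\pi n\cdot x}2+\sin\frac{\pi n\cdot x}2\Bigr),\qquad e_n=\frac{\phi_n}{\sqrt{1+\pi^2|n|^2/4}},\qquad \lambda_n=\frac{\sigma^2\pi^2|n|^2}8 .$$

The $\phi_n$ form an orthonormal basis of $L^2(Q_z)$, and the $e_n$ one of periodic $H^1(Q_z)$. Also $\frac{\sigma^2}2\Delta e_n=-\lambda_ne_n$. Our statistics are

$$Y_k^{z,n}=\frac{\langle\chi_ze_n,\hat\mu_k\rangle-e^{-\lambda_n\delta_k}\langle\chi_ze_n,\hat\mu_{k-1}\rangle}{\int_0^{\delta_k}e^{-\lambda_nu}\,du},\qquad \bar Y_k^{z,n}=\langle\chi_z\phi_n,\hat\mu_k\rangle .$$

For $0\le\lambda<\infty$, let $\nu_{k,\lambda}$ be the probability density on $G_k$ proportional to $e^{-\lambda(t_k-u)}$. Let $\nu_{k,\infty}$ be the point mass at $t_k$. Given a window $I$, a scale $h$ and data $y=(y_k)$, let $S_\lambda y$ be the polynomial $P$ of degree at most $m$ minimizing

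$$\sum_{G_k\subset I}w_k\bigl(y_k-\langle P,\nu_{k,\lambda}\rangle\bigr)^2 .$$

Finally, for $v\in C^1(\mathbb R^d)$, let $v^\circ$ be $v$ minus its mean over $Q_0$, and put

$$v_{z,n}=(\tilde\chi_zv^\circ,e_n)_{H^1(Q_z)} .$$

### 2.4 Algorithm

Let $\eta\in(0,\frac12]$ be the constant of Lemma 1 below, which depends only on $m$. Set

$$\theta(t)=\max\Bigl\{\tau_N(t),\ \max_k\bigl(2\delta_k/\eta-\operatorname{dist}(t,G_k)\bigr)\Bigr\}.$$

**Algorithm 1 (Galerkin estimation on an arbitrary schedule).**

1. *Choose the scales.* If $\max\theta>1/(2M)$, return zero. Otherwise, for each $t$, let $I_t$ be the smallest window containing $I(t,\theta(t))$. Put $h=\theta(t)^{r/s}$ and $R_z=p_z(t)^{1/(2s+d)}/h$.
2. *Smooth in time.* Using $I_t$ and $h$, set
$$\hat f_{z,n}(t)=(S_{\lambda_n}Y^{z,n})(t),\qquad \hat\rho_{z,n}(t)=(S_\infty\bar Y^{z,n})(t)$$
if $1+|n|\le R_z$. Set both to zero otherwise.
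3. *Reconstruct.* Put
$$\hat L_t(v)=\sum_{z,n}\hat f_{z,n}(t)v_{z,n},\qquad \hat\rho_t=\max\Bigl\{\underline\rho_t,\ \sum_{z,n}\hat\rho_{z,n}(t)\phi_n1_{Q_z}\Bigr\}.$$
4. *Solve.* Form $\hat A,\hat B$ from (3) with $\hat L,\hat\rho$ in place of $L,\rho$, and solve $\hat B\hat\alpha=-\hat A$.
5. *Return* $\hat U=-\sum_j\hat\alpha_j\psi_j$ and the drift estimate $\hat b$, obtained by projecting $\nabla\hat U(t,x)$ onto the centered ball of radius $\bar b(x)$.

Since $\kappa_z\ge(1+|z|)/\sqrt M$, (H3) implies that only finitely many pairs $(z,n)$ are used. The matrix $\hat B$ is positive definite by (P) and $\hat\rho>0$. The data enter only through the measures $\hat\mu_k$.

## 3 Theoretical analysis

### 3.1 Polynomial smoothing on irregular windows

Fix a window $I$ with largest gap $\bar\delta$, and a scale $h$. Write $\mathcal I=\mathcal I_h(I)$ and $\|P\|_\omega^2=\int_IP^2\omega_h$. Let $q$ be the monic polynomial attaining $\mathcal I$. Sums over $k$ in this subsection run over the gaps of $I$.

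**Lemma 1 (Weighted polynomial inequalities).** *The polynomial $q$ has $m$ simple zeros in $I$. For every polynomial $P$ of degree at most $m$,*

$$\sup_IP^2\le\frac{(m+1)|I|^{2m}}{\mathcal I}\|P\|_\omega^2,\qquad \sum_kw_k\delta_k^2\le C\,\frac{\bar\delta^{\,2}\,\mathcal I}{|I|^{2m}}.\tag{5}$$

*There is $\eta\in(0,\frac12]$, depending only on $m$, such that if $\bar\delta\le\eta|I|$ or $m=0$, then*

$$\tfrac14\|P\|_\omega^2\le\sum_kw_kP(u_k)^2\le4\|P\|_\omega^2\qquad\text{for all }u_k\in G_k.\tag{6}$$

*Proof.* Let $q_0,\dots,q_m=q$ be the monic orthogonal polynomials for $\omega_h$ on $I$. Their zeros are simple and lie in $I$, so $|q_l|\le|I|^l$ there. For $t\in I$, minimality gives

$$\mathcal I\le\|(\cdot-t)^{m-l}q_l\|_\omega^2\le|I|^{2(m-l)}\|q_l\|_\omega^2 .$$

Thus $\sum_lq_l(t)^2/\|q_l\|_\omega^2\le(m+1)|I|^{2m}/\mathcal I$. Expanding $P$ in the $q_l$ and using Cauchy–Schwarz proves the first inequality.

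On $I$ we have $\omega_h\ge\omega_*:=\min(1,h^2/\bar\delta)$, and hence $\mathcal I\ge c\,\omega_*|I|^{2m+1}$. Also $w_k\delta_k\le\omega_*\bar\delta^{\,2}$, so $\sum_kw_k\delta_k^2\le\omega_*\bar\delta^{\,2}|I|$. This proves the second inequality.

Let $\tilde P$ be the step function equal to $P(u_k)$ on $G_k$. Markov's inequality $\sup_I|P'|\le2m^2|I|^{-1}\sup_I|P|$ and (5) give

$$\|\tilde P-P\|_\omega^2\le\sup_I|P'|^2\sum_kw_k\delta_k^2\le C(\bar\delta/|I|)^2\|P\|_\omega^2 ,$$

with $C$ depending only on $m$. This implies (6) when $C\eta^2\le\frac14$. If $m=0$, then $\tilde P=P$. ∎

The weights may be concentrated on a very small part of $I$. The next lemma shows that the resulting extrapolation does not increase the order of the bias.

**Lemma 2 (Stability and bias of the smoother).** *Suppose that $\bar\delta\le\eta|I|$ or $m=0$, and let $t\in I$.*

*(a) For each $\lambda\in[0,\infty]$, the smoother is well defined, and $(S_\lambda y)(t)=\sum_kc_ky_k$ with $\sum_kc_k^2/w_k\le C|I|^{2m}/\mathcal I$.*

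*(b) Let $f=(f_n)$ map $I$ into a Euclidean space, and let $f^{(m)}$ be $\gamma$-Hölder with constant $H$. For arbitrary $\lambda(n)\in[0,\infty]$, put $y_k^n=\langle f_n,\nu_{k,\lambda(n)}\rangle$. Then*

$$\sum_n\bigl|(S_{\lambda(n)}y^n)(t)-f_n(t)\bigr|^2\le CH^2|I|^{2r},$$

*where $C$ depends only on $r$.*

*Proof.* Step (i). By the mean value theorem, $\langle P,\nu_{k,\lambda}\rangle=P(u_k)$ for some $u_k\in G_k$. By (6), the least-squares solution is therefore unique and reproduces polynomials of degree at most $m$. The fitted values are an orthogonal projection of $y$, so (5) and (6) yield

$$\sup_I|S_\lambda y|^2\le\frac{C|I|^{2m}}{\mathcal I}\sum_kw_ky_k^2.\tag{7}$$

Taking $y_k=c_k/w_k$ proves (a).

Step (ii). Let $P_0$ be the polynomial of degree less than $m$ interpolating $f$ at the zeros $\zeta_1,\dots,\zeta_m$ of $q$, with $P_0=0$ if $m=0$. Newton's formula reads

$$f(u)-P_0(u)=q(u)f[\zeta_1,\dots,\zeta_m,u].$$

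By the Hermite–Genocchi formula, this divided difference is an average of values of $f^{(m)}/m!$ on $I$. Hence $g=f-P_0-qf^{(m)}(t)/m!$ satisfies

$$|g(u)|\le H|I|^\gamma|q(u)|,\qquad |g^{(m)}|\le H|I|^\gamma .$$

If $m\ge1$, each scalar projection of $g$ has $m$ zeros, and Rolle's theorem gives $|g'|\le H|I|^{r-1}$. In all cases, with $r'=\min(r,1)$,

$$|g(u)-g(u')|\le H|I|^{r-r'}|u-u'|^{r'}.$$

Step (iii). For finite $\lambda$, the probability density $\nu_{k,\lambda}$ is nondecreasing, so $\nu_{k,\lambda}(t_k-u)\le1/u$. For every $\lambda\in[0,\infty]$ it follows that

$$|\langle g_n,\nu_{k,\lambda}\rangle|\le|g_n(t_k)|+\int_0^{\delta_k}|g_n(t_k-u)-g_n(t_k)|\,\frac{du}u .$$

The right side does not depend on $\lambda$. Minkowski's inequality gives

$$\sum_kw_k\sum_n\langle g_n,\nu_{k,\lambda(n)}\rangle^2\le CH^2\sum_kw_k\Bigl(|I|^{2\gamma}q(t_k)^2+|I|^{2r-2r'}\delta_k^{2r'}\Bigr)\le CH^2|I|^{2\gamma}\mathcal I .$$

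The first term was bounded by (6). For the second, use (5) if $m\ge1$, and $\sum_kw_k=\mathcal I$ if $m=0$.

Since $f-g$ is reproduced exactly, the error in (b) is the smoothed value of $g$ minus $g(t)$. Now (7) and $|g(t)|\le H|I|^r$ complete the proof. ∎

### 3.2 Galerkin error analysis

**Theorem 3 (Finite-sample bound without conditioning).** *Assume (H1)–(H3) and (P). For every $N\ge1$ and every schedule, Algorithm 1 satisfies*

$$\bigl(\mathbb E\|\hat b-\nabla U\|_\rho^2\bigr)^{1/2}\le\inf_{v\in\operatorname{span}\Psi}\Bigl\{\|\nabla v-\nabla U\|_\rho+C\bigl(1+\|\nabla v/\bar b\|_\infty\bigr)\mathcal R^{1/2}\Bigr\}.\tag{8}$$

*The constant $C$ depends only on $d,r,s,\sigma,M$.*

In particular, adding basis functions never increases the right side.

*Proof.* Step (i). The function $\theta$ is $1$-Lipschitz. The term contributed by $G_k$ to its definition is at most $C\delta_k$, and is positive on a set of length at most $C\delta_k$. Therefore

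$$\int_0^1\theta^{2r}\,dt\le C\mathcal R.\tag{9}$$

If $\max\theta>1/(2M)$, then $\mathcal R\ge c$, and (8) follows from (2).

Otherwise, fix $t$ and write $\theta=\theta(t)$. Every gap of $I_t$ is within distance $\theta$ of $t$, so its length is at most $\eta\theta$. Thus $\theta\le|I_t|\le3\theta$ and $I_t\subset I(t,1/M)$, and Lemma 2 applies. Since $\tau_N(t)\le\theta<1$, we have $\Phi(t,\theta)\ge1$. Consequently

$$|I_t|^{2r}+h^{2s}+\frac{|I_t|^{2m}}{Nh^d\,\mathcal I_h(I_t)}\le C\theta^{2r}.\tag{10}$$

Step (ii). Define

$$F_z=\rho(\chi_zb+\sigma^2\nabla\chi_z),\qquad F_z^0=\rho\bigl(b\cdot\nabla\chi_z+\tfrac{\sigma^2}2\Delta\chi_z\bigr),$$

and the following functions of time:

$$f_{z,n}=\int(F_z\cdot\nabla e_n+F_z^0e_n)\,dx,\qquad \rho_{z,n}=\int\chi_z\phi_n\rho\,dx .$$

Put $\varphi=\chi_ze_n$ and $\zeta=(F_z\cdot\nabla e_n+F_z^0e_n)/\rho$. Then $\zeta=(\lambda_n+\frac{\sigma^2}2\Delta+b\cdot\nabla)\varphi$, and Itô's formula gives

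$$\varphi(X_{t_k})-e^{-\lambda_n\delta_k}\varphi(X_{t_{k-1}})=\int_{G_k}e^{-\lambda_n(t_k-u)}\bigl\{\zeta(u,X_u)\,du+\sigma\nabla\varphi(X_u)\cdot dW_u\bigr\}.\tag{11}$$

We obtain the exact identities

$$\mathbb EY_k^{z,n}=\langle f_{z,n},\nu_{k,\lambda_n}\rangle,\qquad \mathbb E\bar Y_k^{z,n}=\rho_{z,n}(t_k).$$

Uniformly in $n$, we have $|\zeta|+|\nabla\varphi|\le C(1+|b|)1_{Q_z}$. By (H2), the integrands in (11) have second moments at most $Cp_z$ on $I_t$, where $p_z=p_z(t)$. A retained frequency has $|n|\le1/h$, so $\lambda_nw_k\le C$ and

$$\int\nu_{k,\lambda_n}^2\,du\le\Bigl(\int_0^{w_k}e^{-\lambda_nu}du\Bigr)^{-1}\le\frac C{w_k}.$$

For coefficients $c_k$ indexed by the gaps of $I_t$, (11) writes the contribution of one trajectory to $\sum_kc_kY_k^{z,n}$ as a single integral with weight $\sum_kc_k\nu_{k,\lambda_n}$. Cauchy–Schwarz, the Itô isometry and independence of the trajectories give

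$$\operatorname{Var}\Bigl(\sum_kc_kY_k^{z,n}\Bigr)\le\frac{Cp_z}N\sum_k\frac{c_k^2}{w_k}.$$

The same bound holds for $\bar Y$, because its variance is at most $Cp_zN^{-1}(\sum_k|c_k|)^2$ and $\sum_kw_k\le1$.

Step (iii). On $I_t\times Q_z$, the functions $F_z$, $F_z^0$ and $\chi_z\rho$ have $\|\cdot\|_{r,s}$-norm at most $Cp_z$, and they vanish near $\partial Q_z$. By Bessel's inequality, the vectors of retained coefficients satisfy Lemma 2(b) with $H=Cp_z$.

By Jackson's theorem, these functions lie within $Cp_zR_z^{-s}$ of trigonometric polynomials with frequencies $1+|n|\le R_z$. For small $R_z$ the zero polynomial suffices. The omitted coefficients thus have sum of squares at most $Cp_z^2R_z^{-2s}$. At most $CR_z^d$ frequencies are retained.

Let

$$\varepsilon_z(t)^2=\sum_n\bigl\{(\hat f_{z,n}-f_{z,n})^2+(\hat\rho_{z,n}-\rho_{z,n})^2\bigr\}(t).$$

Lemma 2, Step (ii), the choice of $R_z$ and (10) give

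$$\mathbb E\varepsilon_z(t)^2\le C\Bigl(p_z^2|I_t|^{2r}+p_z^2R_z^{-2s}+\frac{p_zR_z^d|I_t|^{2m}}{N\mathcal I_h(I_t)}\Bigr)\le Cp_z^{2\beta}\theta(t)^{2r}.\tag{12}$$

By Minkowski's inequality, (H3) and (9),

$$\Xi^2:=\int_0^1\Bigl(\sum_z\kappa_z(t)\varepsilon_z(t)\Bigr)^2dt\qquad\text{satisfies}\qquad\mathbb E\,\Xi^2\le C\mathcal R.\tag{13}$$

Step (iv). Let $v\in C^1(\mathbb R^d)$ have $\nabla v/\bar b$ bounded. Poincaré's inequality on $Q_0$ and the identity $v(x+z)-v(x)=\int_0^1z\cdot\nabla v(x+uz)\,du$ imply

$$\|\tilde\chi_zv^\circ\|_{H^1(Q_z)}\le C(1+|z|)\|\nabla v\|_{L^2(Q_z^*)}\le C\kappa_z\|\nabla v\|_{L^2(\underline\rho_t)}.$$

Since $\sum_zF_z=\rho b$ and $\sum_zF_z^0=0$,

$$L_t(v)=\sum_z\int(F_z\cdot\nabla v+F_z^0v^\circ)\,dx=\sum_{z,n}f_{z,n}(t)v_{z,n}.$$

Absolute convergence follows from the preceding estimate and $\sum_z\kappa_zp_z<\infty$. As $\hat\rho\ge\underline\rho$, we conclude that

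$$|\hat L_t(v)-L_t(v)|\le C\|\nabla v\|_{L^2(\hat\rho_t)}\sum_z\kappa_z\varepsilon_z(t).\tag{14}$$

Likewise $\rho_t=\sum_{z,n}\rho_{z,n}(t)\phi_n1_{Q_z}$. Taking the maximum with $\underline\rho$ can only bring an estimate closer to $\rho$. Hence

$$\bigl\|\bar b(\sqrt{\hat\rho}-\sqrt\rho)\bigr\|_{L^2(dx\,dt)}\le\bigl\|\bar b(\hat\rho-\rho)/\sqrt{\underline\rho}\bigr\|_{L^2(dx\,dt)}\le\Xi.\tag{15}$$

Step (v). For $v\in\operatorname{span}\Psi$, the linear system gives

$$\iint(\nabla\hat U-b)\cdot\nabla v\,\hat\rho=\int_0^1(\hat L_t-L_t)(v(t,\cdot))\,dt+\iint(\rho-\hat\rho)\,b\cdot\nabla v .$$

By (14) and (15), the right side is at most $C\Xi\|\nabla v\|_{\hat\rho}$ in absolute value. Thus $\nabla\hat U$ is within $C\Xi$, in $L^2(\hat\rho)$, of the orthogonal projection of $b$ onto the span of the $\nabla\psi_j$. For every $v\in\operatorname{span}\Psi$,

$$\|\hat b-b\|_{\hat\rho}\le\|\nabla\hat U-b\|_{\hat\rho}\le\|\nabla v-b\|_{\hat\rho}+C\Xi .$$

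By (15), every field $u$ with $u/\bar b$ bounded satisfies $\bigl|\|u\|_\rho-\|u\|_{\hat\rho}\bigr|\le\|u/\bar b\|_\infty\Xi$. Applying this to $\hat b-b$ and $\nabla v-b$ yields

$$\|\hat b-b\|_\rho\le\|\nabla v-b\|_\rho+\bigl(C+\|\nabla v/\bar b\|_\infty\bigr)\Xi .$$

Now (13) proves (8). ∎

*Remark 4 (An output that is a gradient).* The clipped field $\hat b$ need not be a gradient. One may instead project $\nabla\hat U$, in $L^2(\hat\rho)$, onto the convex set $\{\nabla v:v\in\operatorname{span}\Psi,\ |\nabla v|\le\bar b\}$. This projection is nonexpansive, so Step (v) gives (8) for the resulting gradient, with the infimum restricted to that set.

### 3.3 Hölder potentials

Let $\mathcal U(r,s,L)$ be the class of models in which (1) runs on $[-1,1]$, with

$$\|\nabla U\|_{r,s}\le L\ \text{ on }[-1,1]\times\mathbb R^d,\qquad |X_{-1}|\le L\ \text{ almost surely}.$$

The law of $X_{-1}$ is otherwise arbitrary and unknown. Observations and loss remain on $[0,1]$. The earlier start excludes an initial layer in the marginals.

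**Proposition 5 (Regularity of the marginals).** *All models in $\mathcal U(r,s,L)$ satisfy (H1)–(H3) with common $M,\underline\rho,p_z$ and with $\bar b=L+1$.*

*Proof.* Extend $b$ to $t\le2$ by a higher-order reflection at $t=1$. This multiplies its norm by at most a constant. Fix a small $\epsilon>0$ and put $\Gamma_t(x)=\exp\{-|x|^2/(2\sigma^2(1+t))\}$.

Step (i). We first show that

$$c\,\Gamma_t^{1+\epsilon}\le\rho_t\le C\,\Gamma_t^{1-\epsilon},\qquad -\tfrac12\le t\le2.\tag{16}$$

For bounded drifts, Aronson's estimates [2] place the transition density over a step $\delta\le\frac14$ between

$$C^{-1}\delta^{-d/2}e^{-C|x-y|^2/\delta}\qquad\text{and}\qquad C\delta^{-d/2}e^{-|x-y|^2/(C\delta)}.$$

Up to factors depending on $\delta$, the density $\rho_t(x)$ is therefore bounded on each side by an expectation $\mathbb EF$. Here $F=\exp\{-|x-X_{t-\delta}|^2/(2v)\}$ and $v$ is a constant multiple of $\delta$.

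Let $\mathbb E_0$ refer to zero drift. The Girsanov density has bounded moments of every real order, and $0\le F\le1$. Hölder's inequality gives

$$c(\mathbb E_0F)^{1+\epsilon/2}\le\mathbb EF\le C(\mathbb E_0F)^{1-\epsilon/2}.$$

With $v'=v+\sigma^2(1+t-\delta)$,

$$\mathbb E_0[F\mid X_{-1}]=(v/v')^{d/2}\exp\{-|x-X_{-1}|^2/(2v')\}.$$

Since $|X_{-1}|\le L$, choosing $\delta$ small in terms of $\epsilon$ proves (16).

Step (ii). Take $t\in[0,1]$, a fixed $\delta\le\frac14$, and the cylinder $\mathcal C=(t-2\delta,t+2\delta)\times(z+(-3,3)^d)$. Let $k$ be the heat kernel of $\frac{\sigma^2}2\Delta$, set to zero outside times in $(0,1)$. For $\zeta\in C_c^\infty(\mathcal C)$, the Fokker–Planck equation and Duhamel's formula give, on $\mathcal C$,

$$\zeta\rho=k*\bigl\{\rho(\partial_t\zeta+\tfrac{\sigma^2}2\Delta\zeta+b\cdot\nabla\zeta)\bigr\}-\nabla k*\bigl\{\rho(\zeta b+\sigma^2\nabla\zeta)\bigr\}.\tag{17}$$

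Let $D_y$ denote a first difference in time or in space. Integrating the bounds $\|\partial_u^i\nabla^jk(u,\cdot)\|_1\le Cu^{-i-j/2}$ gives

$$\|D_yk\|_1+\|D_y\nabla k\|_1\le C|y|^{1/2}.$$

Let $\mathcal Z^a$ be the Hölder–Zygmund space in the time variable, uniformly in space, and put $\mathcal Z^0=L^\infty$. We use the following standard facts [12]. For $a>0$, the space $\mathcal Z^a$ is an algebra, and $\mathcal Z^{a+1/2}\subset C^a\subset\mathcal Z^a$. For any integer $j>a$, it is normed by $\|u\|_\infty+\sup_y|y|^{-a}\|D_y^ju\|_\infty$.

Since $D_y^{j+1}(k*u)=D_yk*D_y^ju$, convolution with $k$ or $\nabla k$ maps $\mathcal Z^a$ boundedly into $\mathcal Z^{a+1/2}$. Suppose that, for some $a\le r$, every cutoff satisfies $\|\zeta\rho\|_{\mathcal Z^a}\le C_\zeta\sup_{\mathcal C}\rho$. Multiplying (17) by a larger cutoff gives the same statement for $a+\frac12$. Starting from $a=0$, we reach $r+\frac12$ in finitely many steps. The same argument applies in space, with $s$ in place of $r$.

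Consequently, on $I(t,\delta)\times Q_z$,

$$\|\rho\|_{r,s}+\|\rho b\|_{r,s}+\sup\rho|b|^2\le C\sup_{\mathcal C}\rho\le C\,\Gamma_t(z)^{1-2\epsilon}.$$

The last inequality follows from (16) when $\delta$ is small.

Step (iii). Choose $p_z(t)=\Gamma_t(z)^{1-2\epsilon}$ and $\underline\rho_t=c\,\Gamma_t^{1+\epsilon}$. Then $\kappa_z(t)\le C\,\Gamma_t(z)^{-1/2-\epsilon}$. Because $\beta>\frac12$, we can arrange that $(1-2\epsilon)\beta>\frac12+\epsilon$. The series in (H3) then converges uniformly in $t$. Taking $M\ge1/\delta$ large enough finishes the proof. ∎

### 3.4 Minimax optimality

The next lemma shows that labels cannot increase the information in a gap beyond the order of $w_k$.

**Lemma 6 (Information in one gap).** *Let $b(u,x)=g(u)\nabla\varphi(x)$ on $[0,\delta]$, where $\delta\le1$, $g$ is continuous, $\varphi\in C_c^\infty(\mathbb R^d)$ and $|b|\le L$. Let $P_x$ and $P_x^0$ be the laws at time $\delta$ of the diffusions started at $x$ with drifts $b$ and $0$. Then*

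$$\int_{\mathbb R^d}\mathrm{KL}(P_x\|P_x^0)\,dx\le C\|g\|_\infty^2\min\bigl\{\delta\|\nabla\varphi\|_2^2,\ \|\varphi\|_2^2\bigr\}.$$

*Proof.* Step (i). Work with $X_u=x+\sigma W_u$ and the Girsanov density $Z_u=1+\sigma^{-1}\int_0^uZ_vb(v,X_v)\cdot dW_v$. Put

$$\bar Z_u=\mathbb E[Z_u\mid W_u],\qquad \Lambda_x(u)=\mathbb E(\bar Z_u-1)^2,\qquad T_u(x)=\mathbb E\Bigl[\int_0^ub(v,X_v)\cdot dW_v\Bigm|W_u\Bigr].$$

The chi-square divergence $\Lambda_x(\delta)$ bounds the Kullback–Leibler divergence.

For $F\in C_c^\infty(\mathbb R^d)$, the heat semigroup gives a representation $F(W_u)=\mathbb EF(W_u)+\int_0^uF_v(W_v)\cdot dW_v$. Its integrand depends only on $v$ and $W_v$. By the Itô isometry and conditioning on $W_v$,

$$\mathbb E\bigl[F(W_u)(\bar Z_u-1-\sigma^{-1}T_u)\bigr]=\sigma^{-1}\int_0^u\mathbb E\bigl[(\bar Z_v-1)\,b(v,X_v)\cdot F_v(W_v)\bigr]dv .$$

Cauchy–Schwarz and duality imply

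$$\Lambda_x(u)\le C\,\mathbb ET_u(x)^2+C\int_0^u\Lambda_x(v)\,dv .$$

The function $\Lambda_x$ is bounded. Gronwall's inequality and integration in $x$ give

$$\int\Lambda_x(\delta)\,dx\le C\sup_{u\le\delta}\int\mathbb ET_u(x)^2\,dx .$$

By the Itô isometry, the supremum is at most $\delta\|g\|_\infty^2\|\nabla\varphi\|_2^2$.

Step (ii). Given $W_u=y$, the process $W$ is a Brownian bridge, with drift $(y-W_v)/(u-v)$. At time $v$ it has mean $vy/u$ and covariance $v(u-v)/u$ times the identity. A Gaussian integration shows that $\varphi\mapsto\sigma T_u$ is then the Fourier multiplier with symbol $a(\sigma\xi,y)$, where

$$a(\xi,y)=\int_0^ug(v)\,\frac{i\xi\cdot y+|\xi|^2v}{u}\,\exp\Bigl\{\frac{iv\,\xi\cdot y}u-\frac{|\xi|^2v(u-v)}{2u}\Bigr\}dv .$$

The modulus of the exponential integrates to at most $\min(u,8/|\xi|^2)$. Therefore

$$\bigl(\mathbb E|a(\xi,W_u)|^2\bigr)^{1/2}\le\|g\|_\infty\Bigl(\frac{|\xi|}{\sqrt u}+|\xi|^2\Bigr)\min\Bigl(u,\frac8{|\xi|^2}\Bigr)\le11\|g\|_\infty .$$

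Plancherel's theorem gives $\int\mathbb ET_u(x)^2dx\le C\|g\|_\infty^2\|\varphi\|_2^2$. ∎

**Theorem 7 (Minimax risk on every schedule).** *Let $d\ge1$ and $r,s,L,\sigma>0$. There are $c,C>0$, depending only on these parameters, such that for every $N\ge1$ and every schedule,*

$$c\,\mathcal R\le\inf_{\tilde b}\sup_{\mathcal U(r,s,L)}\mathbb E\|\tilde b-\nabla U\|_\rho^2\le C\,\mathcal R .$$

*The infimum is over all estimators based on the labelled positions $X_{t_k}^{(i)}$. The upper bound is attained without labels by Algorithm 1. One may use any sufficiently large member of any increasing sequence of finite-dimensional spaces whose union is dense in $C([0,1];C_0^1(\mathbb R^d))$.*

*Proof.* Step (i). For the upper bound, normalize $U(t,0)=0$ and put $U^R(t,x)=U(t,x)\tilde\chi(x/R)$. Then $|\nabla U^R|\le C$. By (16), $\|\nabla U^R-\nabla U\|_\rho\to0$ as $R\to\infty$, uniformly over the class.

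For fixed $R$, the functions $U^R$ form a relatively compact subset of $C([0,1];C_0^1)$, by Arzelà–Ascoli. Every sufficiently large space in the sequence therefore contains, for each $U$, a function $v$ with $|\nabla v|\le C$ and $\|\nabla v-\nabla U\|_\rho^2\le\mathcal R$. Apply Theorem 3 and Proposition 5.

Step (ii). For the lower bound, take $X_{-1}=0$ and zero drift before time $0$. By (16), it suffices to bound the unweighted $L^2$ risk on $[0,1]\times[0,1]^d$. Fix a nonzero $\varphi_0\in C_c^\infty((0,1))$ with integral zero, and let $\epsilon>0$ be a small constant.

The two potentials

$$U_\pm(t,x)=\pm\epsilon\,x_1\sum_k\delta_k^r\,\varphi_0\Bigl(\frac{t-t_{k-1}}{\delta_k}\Bigr)$$

belong to the class. Their drifts are constant in space and integrate to zero over every gap, so the data have the same law under both. The squared distance between the drifts is a constant multiple of $\sum_k\delta_k^{2r+1}$. Hence the minimax risk is at least $c\sum_k\delta_k^{2r+1}$.

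Step (iii). Choose points $u_1,u_2,\dots$ successively, writing $\tau_i=\tau_N(u_i)$. Let $u_i$ maximize $\tau_N$ on the compact set

$$\{t\in[0,1]:|t-u_j|\ge2\tau_j\text{ for all }j<i\}.$$

The procedure terminates because $\min\tau_N>0$. The $\tau_i$ are nonincreasing, so the intervals $I(u_i,\tau_i)$ have disjoint interiors. Step $i$ removes a set of length at most $4\tau_i$, on which $\tau_N\le\tau_i$. Thus

$$\int_0^1\tau_N^{2r}\,dt\le4\sum_i\tau_i^{2r+1}.$$

Call $i$ *coarse* if $I(u_i,\tau_i)$ meets a gap with $\delta_k>\eta\tau_i/2$, and *fine* otherwise. The coarse intervals associated with $G_k$ lie within distance $C\delta_k$ of it and have length at least $\tau_i$. Their total contribution to the last sum is therefore at most $C\delta_k^{2r+1}$. By Step (ii), it remains to prove the lower bound $c\sum_{i\text{ fine}}\tau_i^{2r+1}$.

Step (iv). For fine $i$, let $I_i$ be the largest window inside $I(u_i,\tau_i)$. Its length is at least $\tau_i/2$, and its gaps are at most $\eta|I_i|$. Put $h_i=\tau_i^{r/s}$, and let $q_i$ attain $\mathcal I_{h_i}(I_i)$. Define

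$$g_i(t)=\tau_i^\gamma q_i(t)\,\varphi_0\Bigl(\frac{t-\min I_i}{|I_i|}\Bigr).$$

Since $q_i$ is monic with zeros in $I_i$, rescaling to $[0,1]$ gives

$$\|g_i^{(j)}\|_\infty\le C\tau_i^{r-j}\quad(0\le j\le m+1),\qquad \int g_i^2\,dt\ge c\,\tau_i^{2r+1}.\tag{18}$$

By (6) and $\Phi(u_i,\tau_i)\le1$,

$$N\sum_{G_k\subset I_i}\min(\delta_k,h_i^2)\sup_{G_k}g_i^2\le CN\tau_i^{2\gamma}\mathcal I_{h_i}(I_i)\le Ch_i^{-d}.\tag{19}$$

Place $n_i=\lfloor1/h_i\rfloor^d\ge(2h_i)^{-d}$ disjoint open cubes of side $h_i$ in $[0,1]^d$, with lower corners $x_{il}$. Fix a nonzero $\varphi_1\in C_c^\infty((0,1)^d)$. For signs $\vartheta=(\vartheta_{il})$, put

$$U_{il}(t,x)=\epsilon\,g_i(t)\,h_i\,\varphi_1\Bigl(\frac{x-x_{il}}{h_i}\Bigr),\qquad U_\vartheta=\sum_{i,l}\vartheta_{il}U_{il}.$$

The summands have disjoint supports. By (18) and $\tau_i^r=h_i^s$, we have $\|\nabla U_\vartheta\|_{r,s}\le C\epsilon$. These potentials therefore belong to the class for small $\epsilon$. Moreover,

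$$\|\nabla U_{il}\|_{L^2(dx\,dt)}^2\ge c\,\epsilon^2\tau_i^{2r+1}h_i^d.\tag{20}$$

Step (v). Let $\mathbb P_\vartheta$ be the law of the labelled data $\mathcal D$. Let $\mathbb P_\vartheta^i$ be the law obtained by deleting the $i$-th block from $U_\vartheta$. Their transition kernels differ only on gaps in $I_i$, where the second drift is zero. The chain rule for relative entropy, the bound $\rho\le C$, Lemma 6 and (19) give

$$\mathrm{KL}(\mathbb P_\vartheta\|\mathbb P_\vartheta^i)\le C\epsilon^2n_i\le n_i/20$$

for small $\epsilon$.

Make the signs independent and uniform. Write $\vartheta_i$ for the $i$-th block and $\vartheta_{-i}$ for the others. Since $\mathbb P_\vartheta^i$ depends only on $\vartheta_{-i}$, the mutual informations satisfy

$$\sum_l\mathrm{MI}(\vartheta_{il};\mathcal D)\le\mathrm{MI}(\vartheta_i;\mathcal D\mid\vartheta_{-i})\le\mathbb E\,\mathrm{KL}(\mathbb P_\vartheta\|\mathbb P_\vartheta^i)\le n_i/20 .$$

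In each block, at least half of the signs thus have mutual information at most $1/10$ with the data. By Fano's inequality, every estimate of such a sign errs with probability at least $1/4$.

Given $\tilde b$, estimate $\vartheta_{il}$ by the sign of its $L^2$ inner product with $\nabla U_{il}$. These fields are orthogonal, so each wrong sign contributes at least $\|\nabla U_{il}\|_2^2$ to the squared error. By (20), the Bayes risk is at least $c\sum_{i\text{ fine}}\tau_i^{2r+1}$. ∎

**Example 8 (Gaussian basis).** Translates of one Gaussian span a dense subspace of $C_0^1$. Indeed, a functional annihilating them is a tempered distribution whose convolution with the Gaussian vanishes, so its Fourier transform vanishes. With polynomial time profiles, fixed-bandwidth Gaussians therefore attain the minimax rate. This family is left out of the rate analysis in [8, Remark 17] because of its conditioning.

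### 3.5 Stationary case

**Corollary 9 (Stationary bound).** *Assume (H1)–(H3) and (P), with $U,\rho,\underline\rho,p_z$ independent of time. Replace the first step of Algorithm 1 by the choices $m=0$, $I_t=[0,1]$, a fixed $h\in(0,1]$, and $R_z=p_z^{1/(2s+d)}/h$. Then (8) holds with $\mathcal R$ replaced by*

$$h^{2s}+\frac1{Nh^d\sum_k\min(\delta_k,h^2)} .$$

*Proof.* Lemma 2 imposes no condition on the gaps when $m=0$. The coefficients are constant in time, so the temporal bias in (12) is absent. Since $\mathcal I_h([0,1])=\sum_kw_k$, the other two terms give the stated quantity times $Cp_z^{2\beta}$. The rest of the proof of Theorem 3 is unchanged. ∎

The stationary double well $U=-\frac14(x^2-1)^2$ used in [8] satisfies the hypotheses. For small $\epsilon$, take

$$\bar b=1+|x|^3,\qquad \underline\rho=c\,e^{-(1+\epsilon)x^4/(2\sigma^2)},\qquad p_z=e^{-(1-\epsilon)z^4/(2\sigma^2)}.$$

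On a torus the same proof uses one cell and no cutoffs, and the Fourier tail estimate needs only $\rho,\rho b\in H^s$. It therefore covers [8, Example 16], where $d=1$ and $s=3$. Since $\sum_k\min(\delta_k,h^2)\ge h^2$, a sufficiently fine spline basis and $h=N^{-1/9}$ give error $O(N^{-1/3})$ on any schedule. If $\Delta t\le N^{-2/7}$, the choice $h=N^{-1/7}$ gives $O(N^{-3/7})$. These are the familiar exponents for estimating a density derivative and a continuously observed drift, and they replace the exponent $3/14$.

## 4 Regular and burst schedules

For $j\in\{0,2\}$, write

$$\mathcal E_j(x)=x^{-2/(2+1/r+(d+j)/s)}.$$

With $h=\tau^{r/s}$, the equation $x\tau^{2r+1}h^{d+j}=1$ is equivalent to $\tau^{2r}=\mathcal E_j(x)$.

**Corollary 10 (Equal gaps are rate-optimal).** *Put $\mathcal R^*(N,K)=\mathcal E_0(N)+\mathcal E_2(NK)+K^{-2r}$. Every schedule with $K$ gaps and largest gap $\Delta t$ satisfies*

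$$c\,\mathcal R^*(N,K)\le\mathcal R\le C\,\mathcal R^*(N,1/\Delta t).$$

*Proof.* Since $\omega_h\ge\min(1,h^2/\Delta t)$,

$$\Phi(t,\tau)\ge cN\tau^{2r+1}h^d\min(1,h^2/\Delta t).$$

Together with $\Phi(t,\tau_N(t))\le1$ and $\sum_k\delta_k^{2r+1}\le(\Delta t)^{2r}$, this proves the upper bound.

For the lower bound, use $q=(\cdot-t)^m$ in the definition of $\mathcal I_h$. Since $\int_0^1\omega_h\le\min(1,Kh^2)$, Fubini's theorem gives

$$\int_0^1\Phi(t,\tau)\,dt\le2N\tau^{2r+1}h^d\min(1,Kh^2).$$

Choose $\tau<1$ so that the right side equals $\frac12$. Then $\tau_N\ge\tau$ on a set of measure at least $\frac12$, and $\tau^{2r}\asymp\mathcal E_0(N)+\mathcal E_2(NK)$. Finally, $\sum_k\delta_k^{2r+1}\ge K^{-2r}$ by convexity. ∎

With equal gaps, the continuous-observation rate $\mathcal E_0(N)$ is thus attained exactly when

$$K\gtrsim N^{\max(2/s,\,1/r)/(2+1/r+d/s)}.$$

**Example 11 (Burst sampling).** Divide $[0,1]$ into $K_1$ equal periods. Each consists of $K_2\ge1$ gaps of length $\delta$ followed by one long gap, where $K_1K_2\delta\le\frac12$. The mean of $\omega_h$ is

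$$\bar\omega_h=K_1\bigl\{K_2\min(\delta,h^2)+\min(K_1^{-1}-K_2\delta,h^2)\bigr\}\asymp\min\bigl\{1,\ K_1K_2h^2,\ K_1\max(h^2,K_2\delta)\bigr\}.$$

Every monic polynomial of degree $m$ has modulus at least $c\tau^m$ on a subinterval of $I(t,\tau)$ of length $c\tau$. For $\tau\ge C/K_1$, that subinterval contains at least $c\tau K_1$ full periods. In this range $\mathcal I_h(I(t,\tau))\asymp\tau^{2m+1}\bar\omega_h$. Smaller values of $\tau$ are absorbed by $\sum_k\delta_k^{2r+1}\asymp K_1^{-2r}$. Solving the balance equation gives

$$\mathcal R\asymp K_1^{-2r}+\mathcal E_0(N)+\mathcal E_2(NK_1K_2)+\min\bigl\{\mathcal E_2(NK_1),\ \mathcal E_0(NK_1K_2\delta)\bigr\}.$$

The dependence on $\delta$ shows that the number of observations and the order of the largest gap do not determine the risk.

## 5 Discussion and conclusion

### 5.1 Scope and limitations

Theorem 3 concerns the model, loss and population system of [8], but a different empirical assembly. We do not claim that the quadrature estimator attains (8). Hypotheses (H1)–(H3) concern the marginals, whereas those of [8, Theorem 11] concern moments of a chosen basis, and neither set contains the other. If the target is only the projection of $U$ onto a small fixed basis, the parametric bound of [8] remains the appropriate one.

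Algorithm 1 requires $r$, $s$, $\sigma$ and the envelopes in (H1)–(H3). For $\mathcal U(r,s,L)$, the envelopes are determined by the class. The algorithm needs no labels, but the variance estimate after (11) uses that the same particles are present at all times. Independent snapshots form a different experiment.

### 5.2 Summary and open questions

For a time-dependent gradient drift, (4) gives the order of the minimax energy risk on every observation schedule. One positive-definite Galerkin system attains it, and particle labels can improve the risk by at most a constant factor. We leave open adaptation to unknown smoothness, sharp constants, and the corresponding rate for a single long nonstationary trajectory.
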